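# The sharp interface limit of the controlled vector-valued Allen-Cahn variational inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the limit $\varepsilon\to0$ of the Allen-Cahn variational inequality on the Gibbs simplex with potential $-\frac12|y|^2$, for any number of phases and in any dimension $d\ge2$. If the initial energies and the control costs $\varepsilon^{-1}\|u\|^2_{L^2}$ are bounded, a subsequence converges in the interior of the domain to a forced Brakke flow of integral varifolds. Convergence of the energies to the interfacial area is not assumed. Without control the limit is a multi-phase Brakke flow. For smooth motions away from the boundary whose only singularities are triple junctions with angles of $120^\circ$, the least cost of producing the motion from well-prepared data tends to $\frac\pi4\iint|V-H|^2$. The proof replaces Modica's inequality by an averaged monotonicity formula and a Liouville theorem.

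**Key words.** Vector-valued Allen-Cahn system, multi-obstacle potential, MPECs, sharp interface limit, Brakke flow, action functional.

**AMS subject classification.** 35K86, 35B25, 49J45, 49Q20, 53E10

## 1 Introduction

Optimal control of phase field models is meant to approximate optimal control of moving interfaces. We examine this approximation for the multi-phase problem posed by Farshbaf-Shaker [9]. Its state takes values in the Gibbs simplex $G=\{y\in\mathbb R^N: y_i\ge0,\ \sum_iy_i=1\}$, $N\ge2$. Up to an additive constant, the energy is
$$E_\varepsilon(y)=\int_\Omega e_\varepsilon(y)\,dx,\qquad e_\varepsilon(y)=\frac\varepsilon2|\nabla y|^2+\frac1\varepsilon W(y),\qquad W(y)=\frac12(1-|y|^2).$$

**Notations.** The vertices of $G$ are $\mathbf e_1,\dots,\mathbf e_N$. For $z\in G$, let $k(z)$ be the number of positive components. Put $\bar z_i=1/k(z)$ if $z_i>0$ and $\bar z_i=0$ otherwise. The transition profile is $Q(s)=\frac12(1+\sin s)$ for $|s|\le\frac\pi2$, extended by $0$ and $1$. We set
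$$h(s)=\int_0^s2\sqrt{r(1-r)}\,dr,\qquad \sigma=h(1)=\frac\pi4 .$$
For $z\in\mathbb R^N$, $z\cdot\nabla y$ is the vector $(z\cdot\partial_ay)_{a\le d}$, and $\nabla y^T\nabla y$ is the matrix $(\partial_ay\cdot\partial_by)_{a,b\le d}$. Translations are written $\tau_xy=y(x+\cdot)$. The parameter $\varepsilon$ runs through a null sequence, and constants $c,C>0$ do not depend on it. We assume

**(H1)** $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded domain which is convex or of class $C^{1,1}$, and $\Omega_T=(0,T)\times\Omega$.

### 1.1 Allen-Cahn MPEC problem and its limit

Let $y^0\in H^1(\Omega;G)$, and let $u\in L^2(\Omega_T;\mathbb R^N)$ with $\sum_iu_i=0$. The lower level problem **(ACVI)** asks for a $G$-valued $y$ with $y(0)=y^0$ and
$$\varepsilon(\partial_ty,\eta-y)+\varepsilon(\nabla y,\nabla(\eta-y))\ge(\varepsilon^{-1}y+u,\eta-y)$$
for almost all $t$ and all $\eta\in H^1(\Omega;G)$. It has a unique solution. This solution lies in $H^1(0,T;L^2)\cap L^2(0,T;H^2)$ and satisfies the Neumann condition [9, Theorem 1]. The upper level problem is to minimize
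$$J_\varepsilon(y,u)=\frac{\nu_d}2\|y-y_d\|^2_{L^2(\Omega_T)}+\frac{\nu_T}2\|y(T)-y_T\|^2_{L^2(\Omega)}+\frac{\nu_u}{2\varepsilon}\|u\|^2_{L^2(\Omega_T)}$$
subject to (ACVI), with positive weights. In [9], existence and stationarity conditions are obtained for fixed $\varepsilon$. We prove three results on $\varepsilon\to0$.

- At a fixed time, bounds on the energy and on the diffuse Willmore energy imply equipartition and convergence to an integral varifold in $\Omega$ (Theorem 2).
- Solutions of (ACVI) with bounded initial energy and bounded cost subconverge in $\Omega$ to a controlled Brakke flow, and the cost is lower semicontinuous (Theorem 3).
- The lower bound is attained for smooth motions inside $\Omega$ whose only singularities are $120^\circ$ triple junctions (Theorem 4).

For scalar equations with smooth potential, convergence to Brakke flow is due to Ilmanen [15]. The fixed-time theorem is due to Röger and Schätzle [21] for $d\le3$ and to Freguglia and Inversi [12] for all $d$. The cost $\varepsilon^{-1}\|u\|^2$ is the action functional of [16], whose lower bound was proved by Mugnai and Röger [20] for $d\le3$. Chen and Elliott [7] treat the two-phase obstacle problem by comparison.

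For systems, the usual tools, Modica's inequality and the monotonicity formula, are not available in general. Formal asymptotics are given in [13]. Laux and Simon [17] and Steinke [23] assume convergence of the energies. Fischer and Marveggio [11] assume that a smooth limit flow exists. Laux and Takasao [18] use a specially constructed potential depending on $\varepsilon$. Bethuel [6] and Dai, Fu, Wang and Wang [8] treat general smooth potentials in the plane, where a tangential part of the energy may remain in the limit. None of these results applies to (ACVI) with three or more phases.

Our argument has two parts. First, an entropy estimate bounds the density ratios of the energy at most points. It is related in spirit to the martingale and heat flow methods of [5, 24]. Second, each component of an entire solution is a supersolution of the two-phase problem. We slide barriers and count contact points, as Savin [22] does, and find many almost flat layers. Exactly flat layers can be removed, because the obstacle gives them finite width. Together these facts classify the relevant invariant measures on blow-ups. Such measures were used by Alberti and Müller [1].

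Section 2 contains local estimates, Section 3 the entropy estimate and Section 4 the Liouville theorem. In Section 5 we pass to the limit in (ACVI). Section 6 identifies the limit cost.

## 2 Lower level problem: Local estimates

For $z\in G$ let $F_z=\{w:\sum_iw_i=0,\ w_i=0\text{ if }z_i=0\}$, with orthogonal projection $\Pi_z$. Any $b$ with $b\cdot(\eta-z)\le0$ for all $\eta\in G$ is orthogonal to $F_z$. The vector $\bar z$ has this property, and $\Pi_zz=z-\bar z$. For $y\in H^2_{loc}(\Omega;G)$ define
$$f_\varepsilon(y)=-\varepsilon\Delta y-\varepsilon^{-1}(y-\bar y),\qquad S_\varepsilon(y)=e_\varepsilon(y)I-\varepsilon\nabla y^T\nabla y .$$
Derivatives of $y_i$ vanish a.e. on $\{y_i=0\}$. Hence $\partial_ay$, $\Delta y$ and $f_\varepsilon(y)$ lie in $F_y$ a.e., and
$$\operatorname{div}S_\varepsilon(y)=f_\varepsilon(y)\cdot\nabla y.\tag{2.1}$$

**Lemma 1.** *If $y$ solves (ACVI) with control $u$, then $\Pi_yu=\varepsilon\partial_ty+f_\varepsilon(y)$. Moreover $y$ also solves (ACVI) with control $\Pi_yu$.*

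*Proof.* (ACVI) says that $b=u+\varepsilon^{-1}y+\varepsilon\Delta y-\varepsilon\partial_ty$ satisfies $b\cdot(\eta-y)\le0$ a.e. for all $\eta\in G$. So $\Pi_yb=0$. For the control $\Pi_yu$ the corresponding vector is $\varepsilon^{-1}\bar y$. □

For the rest of this section let $\varepsilon=1$, $e=e_1(y)$ and $f=f_1(y)$.

**Lemma 2.** *There are $c_0,C>0$ such that every $y\in H^2(B_5;G)$ satisfies:*

1. $\int_{B_1}e\le C\int_{B_2}(W+|f|^2)$;
2. *if $\int_{B_5}W\le c_0$, then $\int_{B_2}W\le C\|f\|_{L^2(B_5)}$;*
3. $|\{W>0\}\cap B_1|+\int_{B_1}|D^2y|^2\le C\int_{B_3}(e+|f|^2)$.

*Proof.* Let $B=B_2$ in 1) and $B=B_5$ in 2), and put $F=\|f\|_{L^2(B)}$. Write $y=y'+y''$ with $y''\in H^1_0(B)$ and $-\Delta y''=f$. Then $\|y''\|_{H^1}\le CF$ and $|\Delta y'|\le1$. So $|\nabla y'|\le C(1+F)$ on smaller balls. This settles 1) and 2) unless $F$ is small, which we now assume.

1) Choose a smooth $\gamma$ with $\gamma(0)=\gamma(1)=0$ and $\gamma'=1$ near $0$ and $1$. Then $|\gamma(y_i)|+|1-\gamma'(y_i)|\le CW$. Multiply $\Delta y_i$ by $\phi^2\gamma(y_i)$, where $\phi$ is a cut-off function supported in $B_{3/2}$, and integrate by parts. This gives
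$$\int\phi^2|\nabla y_i|^2\le C\int_{B_{3/2}}W(1+|f|+|\nabla y|^2)\le C\int_{B_2}W+CF^2 .$$

2) If $c_0$ and $F$ are small, the Lipschitz map $y'$ is uniformly close to one vertex $\mathbf e_j$ on $B_4$, say within $\frac18$. Also $v=1-y_j$ is small in $L^1(B_4)$. On $\{v>0\}$ we have $\bar y_j\le\frac12$, so
$$\Delta v\ge\tfrac38\,1_{\{v>0\}}-|f|-|y''| .$$
Let $w\in H^1_0(B_4)$ solve $-\Delta w=|f|+|y''|$. Then $w\ge0$ and $\|w\|_{L^1}\le CF$.

Fix $b=c((|x|-2)^+)^2$ with $\Delta b\le\frac38$. The function $v-w$ is subharmonic, so the mean value inequality gives $v-w\le b$ near $\partial B_3$. On $\{v-w>b\}$ we have $\Delta(v-w-b)\ge0$. By the weak maximum principle, $W\le v\le w$ on $B_2$.

3) A computation gives $1-1/k=\Delta W+|\nabla y|^2+2W-y\cdot f$. Also $|y\cdot f|\le\frac141_{\{k\ge2\}}+|f|^2$. Integration against a cut-off function bounds $|\{k\ge2\}\cap B_2|$. Since $|\Delta y|\le1_{\{k\ge2\}}+|f|$, the interior $H^2$ estimate gives the rest. □

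Let $\mathcal X$ be the set of *entire solutions*, that is, of $y\in H^2_{loc}(\mathbb R^d;G)$ with $f_1(y)=0$.

**Lemma 3.** *Let $y_n\in H^2(B_n;G)$ with $f_1(y_n)\to0$ in $L^2_{loc}$. Then a subsequence converges in $H^1_{loc}$ to some $y\in\mathcal X$. If $k(y)\le2$ everywhere, then $1_{\{k(y_n)\ge3\}}\to0$ in $L^1_{loc}$.*

*Proof.* The sequence is bounded in $H^2_{loc}$. Along a subsequence, $y_n\to y$ in $H^1_{loc}$ and $\bar y_n\rightharpoonup b=\Delta y+y$. In the limit $b\cdot(\eta-y)\le0$ for all $\eta\in G$. So $f_1(y)=\bar y-b$ is orthogonal to $F_y$, and therefore vanishes.

For the last claim, note that where $k(y_n)\ge3$ there is an $i$ with $y_i=0$ and $(\bar y_n)_i\ge1/N$. But $(\bar y_n)_i\rightharpoonup0$ on $\{y_i=0\}$. □

Since $|\Delta y|\le1$ on $\mathcal X$, the set $\mathcal X$ is compact in $C^1_{loc}$.

## 3 An averaged monotonicity formula

In this section we assume

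**(H2)** $y_\varepsilon\in H^2_{loc}(\Omega;G)$ and $E_\varepsilon(y_\varepsilon)+\varepsilon^{-1}\int_\Omega|f_\varepsilon(y_\varepsilon)|^2\le C$.

We drop the argument $y_\varepsilon$ from $e_\varepsilon$, $f_\varepsilon$, $S_\varepsilon$ and $W$. The rescaled map $y_\varepsilon(\varepsilon\,\cdot)$ satisfies
$$\int_{\Omega/\varepsilon}e_1\le C\varepsilon^{1-d},\qquad\int_{\Omega/\varepsilon}|f_1|^2\le C\varepsilon^{3-d}.\tag{3.1}$$

**Proposition 1.** *Let (H2) hold, let $\eta\in C_c^\infty(\Omega;[0,1])$, and put $\lambda_\varepsilon=\varepsilon^{-1}\eta^2W\,dx$. Then for small $\varepsilon$*
$$\int\log\big(1+r^{1-d}\lambda_\varepsilon(B_r(x))\big)\,d\lambda_\varepsilon(x)\le C\qquad\text{for all }\varepsilon\le r\le1.\tag{3.2}$$
*Every weak limit $\lambda$ of $\lambda_\varepsilon$ satisfies $\limsup_{r\to0}r^{1-d}\lambda(B_r(x))>0$ for $\lambda$-a.e. $x$.*

*Proof. 1. Step: Smoothing the stress tensor.* Let $\kappa=c\exp(-\sqrt{1+|x|^2})$ have integral one, and let $\kappa_\varepsilon=\varepsilon^{-d}\kappa(\cdot/\varepsilon)$. Put $q=\varepsilon(|f_\varepsilon|^2+W)1_\Omega$, so that $\int q\le C\varepsilon^2$. Define
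$$\rho=\kappa_\varepsilon*(\varepsilon^{-1}\eta^2W+q),\qquad \tilde S=\kappa_\varepsilon*(\eta^2S_\varepsilon+qI).$$
We may assume $\rho>0$.

The trace of $S_\varepsilon$ on any two-dimensional subspace is at least $2e_\varepsilon-\varepsilon|\nabla y_\varepsilon|^2=2W/\varepsilon$. Hence any two eigenvalues of $\tilde S$ have sum at least $2\rho$.

By Lemma 2.1,
$$\int_{B_\varepsilon(z)}\eta^2e_\varepsilon\le C\int_{B_{2\varepsilon}(z)}(\varepsilon^{-1}\eta^2W+q).$$
The kernel $\kappa_\varepsilon$ changes by a bounded factor on such balls. So $\kappa_\varepsilon*(\eta^2e_\varepsilon)\le C\rho$, and $|\tilde S|\le C\rho$. By (2.1) and the Cauchy-Schwarz inequality,
$$|\operatorname{div}\tilde S|^2\le C\rho\;\kappa_\varepsilon*(e_\varepsilon1_\Omega+\varepsilon^{-2}q),\qquad\text{so}\qquad\int\frac{|\operatorname{div}\tilde S|^2}{\rho}\le C.\tag{3.3}$$

Let $\mathcal G_t$ be the heat kernel, and set
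$$\rho_t=\mathcal G_t*\rho,\qquad \tilde S_t=\mathcal G_t*\tilde S,\qquad A=\tilde S_t/\rho_t,\qquad \ell=\log\rho_t .$$
For fixed $\varepsilon$, each derivative of $\rho_t$ and $\tilde S_t$ is bounded by a multiple of $\rho_t$, which decays exponentially. This justifies the integrations by parts below. We have
$$\frac d{dt}\int|A|^2\rho_t=-2\int|\nabla A|^2\rho_t,\qquad A\nabla\ell=\frac{\operatorname{div}\tilde S_t}{\rho_t}-\operatorname{div}A .$$
By Jensen's inequality, the integral bound in (3.3) persists for $t>0$. Therefore
$$\int_0^1D(t)\,dt\le C,\qquad\text{where }D(t)=\int(|\nabla A|^2+|A\nabla\ell|^2)\rho_t.\tag{3.4}$$

*2. Step: Monotonicity.* Let $\Phi\in C^2(\mathbb R)$ with $0\le\Phi'\le1$ and $|\Phi''|\le1$. Put $I(t)=\int\Phi(\log(\sqrt t\rho_t))\rho_t$. We claim that
$$I(s)\le I(t)+C\qquad\text{for }0<s<t\le1.\tag{3.5}$$

Let $a_1$ be the least eigenvalue of $A$, with unit eigenvector $\nu$. All other eigenvalues are at least $\max(1,2-a_1)$. Choose a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$. Put $n=\psi(a_1)\nu$.

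Up to sign, $n$ is locally smooth, and $|\nabla n|\le C|\nabla A|$. The sign plays no role below. For all $v\in\mathbb R^d$,
$$0\le|v|^2-(n\cdot v)^2\le16|Av|^2,\qquad|\partial_an\cdot v|\le C|\nabla A||Av|.\tag{3.6}$$
Indeed, if $a_1\ge\frac14$, then $|v|\le4|Av|$. If $a_1<\frac14$, both expressions involve only the part of $v$ orthogonal to $\nu$.

Put $w=\Phi'\rho_t\ge0$, so that $\nabla w=(\Phi'+\Phi'')\rho_t\nabla\ell$. By (3.6),
$$I'(t)=\int\frac w{2t}-\int\nabla\ell\cdot\nabla w\ge\int\frac w{2t}-\int(n\cdot\nabla\ell)(n\cdot\nabla w)-CD .$$
With $Y=n\operatorname{div}n-(n\cdot\nabla)n$, integration by parts turns this into
$$I'(t)\ge\int w\Big(\frac1{2t}+n\cdot D^2\ell\,n\Big)+\int w\,\big(Y+2(n\cdot\nabla)n\big)\cdot\nabla\ell-CD .$$
The first integral is nonnegative, because $e^{|x|^2/4t}\rho_t$ is log-convex and $|n|\le1$. The term with $2(n\cdot\nabla)n$ is bounded by $CD$, by (3.6).

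For the term with $Y$, note that $w\nabla\ell=\nabla\tilde w$ with $\tilde w=\int_0^{\rho_t}\Phi'(\log(\sqrt t s))\,ds\in[0,\rho_t]$. Moreover
$$\operatorname{div}Y=(\operatorname{div}n)^2-\sum_{a,b}\partial_an_b\,\partial_bn_a$$
is bounded by $C|\nabla A|^2$. So this term is bounded by $CD$ as well. Thus $I'\ge-CD$, and (3.5) follows from (3.4).

*3. Step: Upper bound.* Take $\Phi(s)=\log(1+e^s)$. Since $\rho_1\le C$, (3.5) gives
$$\int\rho_t\log(1+\sqrt t\rho_t)\le C\qquad\text{for }t\le1 .$$
For $t=r^2\ge\varepsilon^2$ we have $\mathcal G_t*\kappa_\varepsilon\ge cr^{-d}$ on $B_{2r}$. Hence $\rho_t(z)\ge cr^{-d}\lambda_\varepsilon(B_{2r}(z))$. Inserting this and using Fubini's theorem gives (3.2).

*4. Step: Lower bound.* Take $\Phi(s)=-\log(1+e^{-s})$ and use $\log(1+1/s)\le3s^{-1/3}$. For $\varepsilon^2\le t\le1$ we obtain
$$\int\rho_t\log\Big(1+\frac1{\sqrt t\rho_t}\Big)\le C+\frac3\varepsilon\int(\varepsilon\rho_{\varepsilon^2})^{2/3}\le C+C\varepsilon^{d-1}\sum_Pm_P^{2/3}.\tag{3.7}$$
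Here $P$ runs through a grid of cubes of diameter one in the rescaled variables, and $m_P$ is the integral of $\eta^2W+|f_1|^2+\varepsilon^2W$ over $P\cap\Omega/\varepsilon$. We used $\mathcal G_1*\kappa\le C\kappa$ and the subadditivity of $s^{2/3}$.

Among the cubes meeting the rescaled support of $\eta$, at most $C\varepsilon^{1-d}$ have a centre at which the hypothesis of Lemma 2.2 fails. On each of them $\int_PW\le C$. By Lemma 2.2 and (3.1), all remaining contributions to the $m_P$ total at most $C\varepsilon^{3/2-d}$, and they lie in $C\varepsilon^{-d}$ cubes. Hölder's inequality now shows that (3.7) is bounded.

By Fatou's lemma, the bound holds for $\lambda_t=\mathcal G_t*\lambda$ and all $t\le1$. It can be written as
$$\iint\mathcal G_1(z)\log\Big(1+\frac1{\sqrt t\,\lambda_t(x+\sqrt tz)}\Big)dz\,d\lambda(x)\le C .$$
If $\lambda(B_r(x))=o(r^{d-1})$, the logarithm tends to infinity for every $z$ as $t\to0$. So these points form a $\lambda$-null set. □

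## 4 Entire solutions

Every $y\in\mathcal X$ satisfies
$$\Delta y_i+y_i=\bar y_i\le\tfrac12\qquad\text{a.e. on }\{y_i<1\}.\tag{4.1}$$
A *layer* of $y$ is a slab $\{|x\cdot\nu-a|<\frac\pi2\}$, $|\nu|=1$, on which
$$y=Q(x\cdot\nu-a)\mathbf e_i+(1-Q(x\cdot\nu-a))\mathbf e_j\qquad\text{for some }i\ne j .$$
A layer is a connected component of $\{W(y)>0\}$. So different layers are disjoint, and hence parallel. We call $y$ a *stack* if $\{W(y)>0\}$ is the union of its layers.

### 4.1 Barriers

**Lemma 4.** *Let $y\in\mathcal X$ and $0<\tau\le\frac1{10}$. Let $\zeta$ be continuous. Near $\{|\zeta|\le\frac\pi2\}$ let it be smooth with $|\Delta\zeta|+|1-|\nabla\zeta|^2|\le\frac1{10}$. If $y_i\ge Q(\zeta)-\tau$ with equality at $x_0$, then at $x_0$*
$$|\zeta|<\tfrac\pi2\qquad\text{and}\qquad\cos\zeta\,\Delta\zeta+\sin\zeta\,(1-|\nabla\zeta|^2)\le2\tau .$$

*Proof.* Put $\psi=Q(\zeta)-\tau$. Near $x_0$ we have $\zeta>-\frac\pi2$ and $y_i<1$. By (4.1), $2\Delta(y_i-\psi)\le-L$ there, where $L=2\Delta\psi+2\psi-1$. Since $y_i-\psi$ has a minimum at $x_0$, the means of $L$ over small balls about $x_0$ cannot have a positive limit.

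On $\{\zeta>\frac\pi2\}$ we have $L=1-2\tau\ge\frac45$. On $\{|\zeta|<\frac\pi2\}$ we have
$$L=\cos\zeta\,\Delta\zeta+\sin\zeta(1-|\nabla\zeta|^2)-2\tau\ge-\tfrac3{10}.$$
If $\zeta(x_0)\ge\frac\pi2$, the first set has density at least $\frac12$ at $x_0$, which is impossible. Hence $|\zeta(x_0)|<\frac\pi2$ and $L(x_0)\le0$. □

An *$r$-barrier* of $y_i$ is a function
$$\psi=Q(\zeta)-1/r,\qquad \zeta=\rho-|x-p|,\qquad\rho\ge r,$$
such that $\psi\le y_i$ on $\mathbb R^d$, with equality at some point $x_0$. We always take $r$ large, so that $|\zeta(x_0)|<\frac\pi2$ by Lemma 4. The radial projection of $x_0$ to $\partial B_\rho(p)$ is called a *foot*. The value of $\nabla\zeta$ there is its *normal*.

**Lemma 5.** *For $L\ge1\ge\delta>0$ there is $C=C(L,\delta)$ with the following property. Let $\psi$ be an $r$-barrier of $y_i$ touching at $x_0$, with $r\ge C$. If $\zeta(x_1)=0$ and $|x_1-x_0|\le L$, then*
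$$\min_{\bar B_\delta(x_1)}(y_i-\psi)\le C/r .$$

*Proof.* Suppose the minimum exceeds $s=C_1/r$. Put $K=d/\delta^2$ and $g=e^{-K|x-x_1|^2}$. Let $b$ be the least number for which $\tilde\zeta=\zeta+sg-b$ satisfies $Q(\tilde\zeta)-1/r\le y_i$ everywhere. Then $sg(x_0)\le b\le s$, and equality holds at some point $x_2$. For large $r$, Lemma 4 applies to $\tilde\zeta$.

From $Q(\tilde\zeta(x_2))\ge Q(\zeta(x_2))$ we get $sg(x_2)\ge b\ge sg(x_0)$. So $|x_2-x_1|\le L$. From $Q(\tilde\zeta)\le Q(\zeta)+s$ we get $|x_2-x_1|>\delta$. Hence, at $x_2$,
$$\Delta g\ge2dKg,\qquad\nabla\zeta\cdot\nabla g=-2Kg\,\big(\tilde\zeta+O(s+1/r)\big),\qquad \Delta\zeta=O(1/r).$$
Lemma 4 yields
$$2Kgs\,(d\cos\tilde\zeta+2\tilde\zeta\sin\tilde\zeta)\le C(1/r+s^2),$$
with $C$ independent of $C_1$ as long as $s\le1$. The bracket is at least $1$, and $g\ge e^{-KL^2}$. This is a contradiction if first $C_1$ and then $r$ are large. □

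**Lemma 6.**

1. *Let $y_n\to y$ in $\mathcal X$, and let $0$ be a foot of an $r_n$-barrier of a component of $y_n$, with $r_n\to\infty$. Then $0$ lies on the middle plane of a layer of $y$.*
2. *Let $x,x'$ be feet of $r$-barriers of the same $y_i$, with normals $n,n'$. If $|x-x'|\le1$ and $|n-n'|\le1$, then $|n-n'|\le C/r$.*

*Proof.* 1) In the limit, $y_i\ge Q(x\cdot\nu)$ for some $i$ and $\nu$. Equality holds at $0$, by Lemma 5 with $\delta\to0$. By (4.1), the difference is superharmonic near each of its zeros in the slab $\{|x\cdot\nu|<\frac\pi2\}$. So it vanishes on the slab.

Thus $\bar y_i=\frac12$ a.e. in the slab. Since $\{k\ge3\}$ is open, $k=2$ throughout the slab. By connectedness, the second phase is the same everywhere.

2) Put $\alpha=|n-n'|$. On bounded neighbourhoods of $x$,
$$\zeta'(z)-\zeta(z)=\zeta'(x)+(n'-n)\cdot(z-x)+O(1/r).$$
In particular $\zeta'(x)+\zeta(x')\ge-\alpha-C/r$. By symmetry we may assume $\zeta'(x)\ge-\alpha/2-C/r$.

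There is a unit vector $t\perp n$ with $(n'-n)\cdot t\ge\frac{\sqrt3}2\alpha$. Choose $x_1=x+4t+O(1/r)$ with $\zeta(x_1)=0$. On $\bar B_1(x_1)$ we have $|\zeta|\le1$ and $\zeta'-\zeta\ge\alpha-C/r$. If $\alpha\ge2C/r$, it follows that on this ball
$$y_i-\psi\ge Q(\zeta+\alpha/2)-Q(\zeta)\ge c\alpha .$$
Lemma 5 gives the claim. □

By 1) and the compactness of $\mathcal X$, for large $r$ we have
$$W(y)\ge\tfrac18\quad\text{on }B_{1/2}(x)\text{ for every foot }x.\tag{4.2}$$

**Proposition 2.** *For every $M$ there are $c_M,R_M>0$ with the following property. Let $y\in\mathcal X$, $W(y(0))>0$, $R\ge R_M$ and $\int_{B_R}W\le MR^{d-1}$. Then $B_{R-1}$ contains at least $c_MR^{d-1}$ feet of $r$-barriers with $r\ge c_MR$, at mutual distances at least $1$.*

*Proof.* First assume only $W(y(0))>0$. By Lemma 2.2, $\int_{B_5}W>c_0$. Let $R=\Lambda r$ with $\Lambda\ge20$ and $r$ large. There are two cases.

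*Case A: every ball $B_{2r}(p)$ with $p\in B_{R/4}$ meets $\{W>0\}$.* Then $B_R$ contains $c\Lambda^d$ disjoint balls of radius $r$ centred in $\{W>0\}$.

*Case B: $y=\mathbf e_i$ on some $B_{2r}(p_0)$ with $p_0\in B_{R/4}$.* Since $W\le1-y_i$, we have $y_i<1-1/r$ somewhere in $B_5$. For $p\in B_{r/8}(p_0)$, the inequality $Q(\rho-|x-p|)-1/r\le y_i$ therefore holds for $\rho=r$ and fails for $\rho=R/3$. The largest admissible $\rho$ gives an $r$-barrier with a foot $x(p)\in B_{R-1}$.

Choose a maximal $1$-separated subset of these feet. Let $x$ belong to it, with normal $n$. If $|x(p)-x|\le1$, the two normals differ by at most $2(r/4+1)/r\le1$. By Lemma 6.2, $p$ then lies within distance $C\Lambda$ of the line $x+\mathbb Rn$. These $p$ fill a volume of at most $C\Lambda^{d-1}r$. So the subset has at least $c(r/\Lambda)^{d-1}$ elements.

Let $\theta(R)$ be the infimum of $R^{1-d}\int_{B_R}W$ over all $y\in\mathcal X$ with $W(y(0))>0$. For a fixed large $\Lambda$, the two cases and (4.2) give $\theta(\Lambda r)\ge\min(\theta(r),c)$ for all large $r$. Also $\theta(R)\ge c_0R^{1-d}$ for $R\ge5$. By iteration, $\theta\ge c$ on $[5,\infty)$.

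For any $\Lambda$, Case A therefore implies $\int_{B_R}W\ge c\Lambda R^{d-1}$. If $\Lambda$ is large in terms of $M$, Case B must hold. □

### 4.2 A Liouville theorem

**Theorem 1.** *Let $m$ be a $\sigma$-finite translation invariant Borel measure on $\mathcal X$ with $\int W(y(0))\,dm<\infty$ and*
$$\sup_{R\ge1}\int W(y(0))\log\Big(1+R^{1-d}\int_{B_R}W(y)\Big)dm(y)<\infty.\tag{4.3}$$
*Then $m$-almost every $y$ is a stack.*

*Proof.* Let $\mathcal F$ be the $\sigma$-compact set of those $y$ for which $0$ lies in a layer. Call $y'\in\mathcal X$ a *part* of $y$ if $y'=y$ on $\{W(y')>0\}$.

*1. Step: Removing layers.* Let $y\notin\mathcal F$ with $W(y(0))>0$. Consider the complement of the union of all layers, and its component containing $0$. This component is a slab, a half-space or $\mathbb R^d$. On each of its boundary planes, $y$ equals a vertex and $\nabla y=0$.

Restrict $y$ to this component and extend it by these vertices. The result is a part $y'$ of $y$ with $W(y'(0))>0$. No point of $\{W(y')>0\}$ lies in a layer of $y$.

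*2. Step: Almost flat layers.* Let $\mathcal C_n$ be the closure of the set of $y$ having a part with a foot of an $r$-barrier, $r\ge n$, in $B_{1/2}$. These sets decrease. By (4.2) they have finite measure for large $n$. The relation of being a part is closed under limits, so Lemma 6.1 gives $\bigcap_n\mathcal C_n\subset\mathcal F$. Hence
$$m(\mathcal C_n\setminus\mathcal F)\to0.\tag{4.4}$$

*3. Step: Counting.* Fix $\delta,M>0$ and put
$$\mathcal B=\{y\notin\mathcal F:W(y(0))\ge\delta\},\qquad\mathcal B_R=\Big\{y\in\mathcal B:\int_{B_{2R}}W\le MR^{d-1}\Big\}.$$
For $y\in\mathcal B_R$, apply Proposition 2 to the part from Step 1. If $R$ is large in terms of $M$ and $n$, then (4.2) gives
$$|\{x\in B_R:\tau_xy\in\mathcal C_n\setminus\mathcal F\}|\ge c_M|B_{1/2}|R^{d-1}.$$
On the other hand, every $y\in\mathcal X$ satisfies
$$|\{x\in B_R:\tau_{-x}y\in\mathcal B_R\}|\le MR^{d-1}/\delta .$$
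Integrate $1_{\mathcal B_R}(y)1_{\mathcal C_n\setminus\mathcal F}(\tau_xy)$ over $\mathcal X\times B_R$ and use the invariance of $m$. This gives
$$c_M|B_{1/2}|\,m(\mathcal B_R)\le\frac M\delta\,m(\mathcal C_n\setminus\mathcal F).$$
By (4.4), $m(\mathcal B_R)\to0$ as $R\to\infty$. By (4.3), $m(\mathcal B\setminus\mathcal B_R)\le C/(\delta\log(1+2^{1-d}M))$ for all $R\ge1$. Letting $M\to\infty$ gives $m(\mathcal B)=0$.

By invariance, for almost every $y$, all rational points of $\{W(y)>0\}$ lie in layers. So every component of this open set is a layer. □

## 5 The limit of the lower level problem

### 5.1 Compactness at a fixed time

We use two results of Allard.

**(A1)** A $(d-1)$-varifold with locally bounded first variation and almost everywhere positive upper density is rectifiable [2, 5.5].

**(A2)** Let $a_n\ge0$ be bounded in $L^1$ on a ball. Let $S_n$ be matrix fields with $S_n-a_nI\to0$ in $L^1$ and $\operatorname{div}S_n$ bounded in $L^1$. Then $(a_n)$ is precompact in $L^1_{loc}$. See [3] or [4, Lemma 2.1].

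**Theorem 2.** *Let (H2) hold, and let $e_\varepsilon\,dx\rightharpoonup\mu$ in $\Omega$. Then*
$$\Big|\frac\varepsilon2|\nabla y_\varepsilon|^2-\frac W\varepsilon\Big|+e_\varepsilon1_{\{k(y_\varepsilon)\ge3\}}\to0\quad\text{in }L^1_{loc}(\Omega).\tag{5.1}$$
*The measure $\mu/\sigma$ is the weight of an integral $(d-1)$-varifold in $\Omega$. Its unit normal $\nu$ and generalized mean curvature $H$ satisfy*
$$\varepsilon\nabla y_\varepsilon^T\nabla y_\varepsilon\,dx\rightharpoonup\nu\otimes\nu\,\mu,\qquad\int|H|^2d\mu\le\liminf\frac1\varepsilon\int_\Omega|f_\varepsilon|^2.\tag{5.2}$$

*Proof.* We may pass to subsequences freely.

*1. Step: An invariant measure.* Extend $y_\varepsilon$ by $\mathbf e_1$, and regard $y_{\varepsilon,x}=y_\varepsilon(x+\varepsilon\,\cdot)$ as a point of $\mathcal Y=L^2_{loc}(\mathbb R^d;G)$. Fix $\eta_0\in C_c^\infty(\Omega;[0,1])$. Let $m_\varepsilon$ be the image of $\varepsilon^{-1}\eta_0\,dx$ under $x\mapsto y_{\varepsilon,x}$. Put $\omega(y)=\int W(y)\kappa$. By (H2),
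$$\int\omega\,dm_\varepsilon\le C,\qquad\int\|f_1(y)\|^2_{L^2(B_L)}\,dm_\varepsilon\le C_L\varepsilon^2\tag{5.3}$$
for every $L$ and small $\varepsilon$.

By Lemma 3, $m_\varepsilon(\mathcal Y\setminus U)\to0$ for every neighbourhood $U$ of the compact set $\mathcal X$. So a subsequence of $\omega m_\varepsilon$ converges weakly to a finite measure $P$ on $\mathcal X$. Put $m=P/\omega$ on $\mathcal X\cap\{\omega>0\}$.

If $\phi$ is bounded and continuous and vanishes where $\omega$ is small, then $\int\phi\,dm_\varepsilon\to\int\phi\,dm$. This class of functions is preserved by translations, and $\int(\phi\circ\tau_z-\phi)\,dm_\varepsilon=O(\varepsilon)$. So $m$ is translation invariant. In particular $\int W(y(0))\,dm=\int\omega\,dm<\infty$.

Apply (3.2) with $r=R\varepsilon$ and $\eta=1$ near $\operatorname{supp}\eta_0$. It bounds the $m_\varepsilon$-integral of the nonnegative continuous function
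$$y\mapsto\int_{B_1}W(y(z))\log\Big(1+R^{1-d}\int_{B_R(z)}W(y)\Big)dz$$
for small $\varepsilon$, by a constant independent of $R$. Lower semicontinuity and invariance give (4.3). The only elements of $\mathcal X$ with $\omega=0$ are the vertices, which are stacks. So by Theorem 1, $P$ is concentrated on stacks.

*2. Step: Equipartition.* Put
$$D(y)=\int_{B_1}\big(\big||\nabla y|^2-2W\big|+e_11_{\{k\ge3\}}\big),\qquad F(y)=\|f_1(y)\|_{L^2(B_5)} .$$
For (5.1) it suffices to show that $\int D\,dm_\varepsilon\to0$.

Where $\int_{B_5}W\le c_0$, Lemma 2 gives $D\le C(F+F^2)$. Since $m_\varepsilon(\mathcal Y)\le C/\varepsilon$, (5.3) shows that this set contributes $O(\sqrt\varepsilon)$.

On the remaining set $\omega\ge c$, so this set has bounded measure. There $D\le C(1+F^2)$. Stacks satisfy $|\nabla y|^2=2W$ and $k\le2$, and so do their limits. Hence Step 1, Lemma 3 and (5.3) show that $D\to0$ in $m_\varepsilon$-measure on this set. This proves (5.1).

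*3. Step: Rectifiability.* On $\{k\le2\}$ the matrix $\nabla y_\varepsilon$ has rank at most one. By (5.1), there are unit vector fields $\nu_\varepsilon$ with
$$S_\varepsilon-e_\varepsilon(I-\nu_\varepsilon\otimes\nu_\varepsilon)\to0\quad\text{in }L^1_{loc}.$$
The varifolds with weight $e_\varepsilon dx$ and normal $\nu_\varepsilon$ subconverge to a varifold with weight $\mu$. By (2.1) and the Cauchy-Schwarz inequality, it has a mean curvature satisfying the bound in (5.2).

Since $\lambda_\varepsilon\rightharpoonup\frac12\eta^2\mu$, Proposition 1 and (A1) show that this varifold is rectifiable. In particular it is determined by $\mu$. This proves (5.2).

*4. Step: Integrality.* Let $\beta$ be a weak limit of $\varepsilon^{-1}|f_\varepsilon|^2dx$. At $\mu$-almost every point, $\mu$ has a tangent plane with density $\Theta>0$, and $\beta(B_r)=O(r^{d-1})$. Rescaling by $r$ multiplies the two terms in (H2) by $r^{1-d}$ and $r^{3-d}$. After a rotation and a diagonal argument, we may therefore assume that (H2) holds on $B_5$ and that $\mu=\Theta\mathcal H^{d-1}\llcorner\{x_d=0\}$.

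Write $x=(x',x_d)$. By (5.2), $\varepsilon|\nabla_{x'}y_\varepsilon|^2\to0$ in $L^1_{loc}$. Integrate the tangential block of $S_\varepsilon$ in $x_d$ against a cut-off function, and apply (A2). This gives
$$\int_{-2}^2e_\varepsilon(x',x_d)\,dx_d\to\Theta\quad\text{in }L^1(\{|x'|<1\}).$$

Consider the curves $\gamma_\varepsilon(s)=y_\varepsilon(x',\varepsilon s)$, $|s|<2/\varepsilon$. By (5.1), Lemma 2.3 and Fatou's lemma, we can choose $x'$ and a subsequence such that
$$\int2W(\gamma_\varepsilon)\to\Theta,\qquad|\{W(\gamma_\varepsilon)>0\}|+\int|\gamma_\varepsilon''|^2\le C,$$
$$\int\big||\gamma_\varepsilon'|^2-2W(\gamma_\varepsilon)\big|+\int_{\{k(\gamma_\varepsilon)\ge3\}\cup\{|s|>1/\varepsilon\}}W(\gamma_\varepsilon)\to0 .$$

Cut $\gamma_\varepsilon$ at two zeros of $W$, one with $s<-1/\varepsilon$ and one with $s>1/\varepsilon$. Almost everywhere on $\{W=0\}$ we have $\gamma_\varepsilon'=\gamma_\varepsilon''=0$. So we may collapse this set by reparametrization, and then extend by a constant. We obtain curves on a fixed bounded interval, bounded in $H^2$, which begin and end at vertices.

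A subsequence converges in $C^1$ to a curve $\gamma$ with $|\gamma'|^2=2W(\gamma)$, $k(\gamma)\le2$ and $\int2W(\gamma)=\Theta$. On each component of $\{W(\gamma)>0\}$, the curve traverses one edge of $G$ monotonically. Each such component contributes $\int\sqrt{2W}|\gamma'|=\sigma$. Hence $\Theta\in\sigma\mathbb N$. □

### 5.2 Controlled flows

The following notion combines the $L^2$-flows of [20] with the transport property used in [25].

**Definition 1.** *A controlled Brakke flow in $\Omega$ consists of a vertex-valued $\chi\in C([0,T];L^1)$, measures $(\mu_t)_{t\in[0,T]}$ on $\Omega$ of bounded mass, a vector field $v$, and a finite measure $\mathfrak n\ge0$ on $[0,T]\times\Omega$. With $\mu=\mu_t\,dt$ we require:*

1. *$\frac\sigma2\sum_i|\nabla\chi_i(t)|\le\mu_t$ for all $t$.*
2. *For a.e. $t$, $\mu_t/\sigma$ is the weight of an integral varifold with mean curvature $H(t,\cdot)$. The fields $H$ and $v$ are normal and lie in $L^2(\mu)$.*
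3. *$\partial_t\chi_i+v\cdot\nabla\chi_i=0$ for all $i$.*
4. *For $t_1<t_2$ and $0\le\phi\in C^1_c([0,T]\times\Omega)$,*
$$\int\phi\,d\mu_t\Big|_{t_1}^{t_2}\le\int_{t_1}^{t_2}\!\!\int\big(\partial_t\phi+(\nabla\phi-\phi H)\cdot v\big)d\mu_t\,dt+\int_{[t_1,t_2]\times\Omega}\phi\,d\mathfrak n .$$

*Its cost is $\mathcal A=\int|v-H|^2d\mu+4\,\mathfrak n([0,T]\times\Omega)$.*

The measure $\mathfrak n$ allows for the nucleation of interfaces. If $\mathcal A=0$, then $(\mu_t/\sigma)$ is an integral Brakke flow, and the phase boundaries move with velocity $H$.

**Theorem 3.** *Let (H1) hold. Let $y_\varepsilon$ solve (ACVI) with data satisfying $E_\varepsilon(y^0_\varepsilon)+\varepsilon^{-1}\|u_\varepsilon\|^2_{L^2(\Omega_T)}\le C$. Then there are a subsequence and a controlled Brakke flow such that*
$$y_\varepsilon\to\chi\ \text{ in }C([0,T];L^2),\qquad e_\varepsilon(t)\,dx\rightharpoonup\mu_t\ \text{ in }\Omega\text{ for all }t,\qquad\mathcal A\le\liminf\varepsilon^{-1}\|u_\varepsilon\|^2 .$$
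*Moreover (5.1) holds in $L^1((0,T)\times K)$ for every compact $K\subset\Omega$.*

*Proof.* We follow the scheme of [20]. By Lemma 1 we may assume $u_\varepsilon=\varepsilon\partial_ty_\varepsilon+f_\varepsilon$.

*1. Step: A priori estimates.* For $\phi\in C^1([0,T]\times\bar\Omega)$,
$$\frac d{dt}\int\phi e_\varepsilon=\int\partial_t\phi\,e_\varepsilon-\varepsilon\nabla\phi\cdot(\partial_ty_\varepsilon\cdot\nabla y_\varepsilon)+\phi\,f_\varepsilon\cdot\partial_ty_\varepsilon.\tag{5.4}$$
Take $\phi=1$ and use $2f_\varepsilon\cdot\partial_ty_\varepsilon=\varepsilon^{-1}|u_\varepsilon|^2-\varepsilon|\partial_ty_\varepsilon|^2-\varepsilon^{-1}|f_\varepsilon|^2$. This gives
$$\sup_tE_\varepsilon+\int_{\Omega_T}\big(\varepsilon|\partial_ty_\varepsilon|^2+\varepsilon^{-1}|f_\varepsilon|^2\big)\le C .$$
By (5.4) and Helly's theorem, a subsequence of $e_\varepsilon(t)dx$ converges for every $t$. Moreover
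$$\sum_i|\nabla h(y_{\varepsilon,i})|\le2e_\varepsilon,\qquad|\partial_th(y_{\varepsilon,i})|\le C\sqrt{e_\varepsilon}\,\sqrt\varepsilon|\partial_ty_\varepsilon|.\tag{5.5}$$
So $h(y_{\varepsilon,i})$ is bounded in $L^\infty(0,T;BV)\cap C^{1/2}([0,T];L^1)$. This yields the convergence to $\chi$ and property 1. It also shows that $\chi_i\in BV(\Omega_T)$ with $|\nabla_{t,x}\chi_i|\ll\mu$.

*2. Step: Passing to the limit.* Put $w_\varepsilon(t)=\varepsilon^{-1}\|f_\varepsilon(t)\|^2$. For a.e. $t$ we have $\liminf w_\varepsilon(t)<\infty$, and Theorem 2 applies to every subsequence along which $w_\varepsilon(t)$ is bounded.

Since $|\{w_\varepsilon>M\}|\le C/M$, dominated convergence on $\{w_\varepsilon\le M\}$ gives (5.1) and the first part of (5.2) in space and time.

Consequently, if $\varepsilon^{-1}\|z_\varepsilon\|^2_{L^2(\Omega_T)}\le C$, then every weak limit of $z_\varepsilon\cdot\nabla y_\varepsilon$ has the form $Z\mu$. By the Cauchy-Schwarz inequality, $Z$ is normal and
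$$\int\phi|Z|^2d\mu\le\liminf\varepsilon^{-1}\int\phi|z_\varepsilon|^2\qquad\text{for continuous }\phi\ge0.\tag{5.6}$$
For $z_\varepsilon=f_\varepsilon$ we get $Z=H$, by (2.1). The choice $z_\varepsilon=-\varepsilon\partial_ty_\varepsilon$ defines $v$. This proves property 2.

Let $\alpha$ be a weak limit of $\varepsilon^{-1}|u_\varepsilon|^2$ on $[0,T]\times\Omega$. By (5.6), $\mathfrak n=\frac14(\alpha-|v-H|^2\mu)$ is nonnegative. The bound on $\mathcal A$ follows. Now insert
$$f_\varepsilon\cdot\partial_ty_\varepsilon=\frac1{4\varepsilon}\big(|u_\varepsilon|^2-|f_\varepsilon-\varepsilon\partial_ty_\varepsilon|^2\big)$$
in (5.4), and apply (5.6) on $(t_1,t_2)\times\Omega$. Since $|v+H|^2-|v-H|^2=4H\cdot v$, we obtain property 4.

*3. Step: Transport of the phases.* By (5.4), the space-time divergence of $(1,v)\mu$ is a finite measure. Let $\{s=0\}$ be a piece of a $C^1$ hypersurface in $\Omega_T$. Test this divergence with $\phi\,\delta\gamma(s/\delta)$, where $\gamma\in C_c^\infty(\mathbb R)$ and $\gamma'(0)=1$, and let $\delta\to0$. We find $\partial_ts+v\cdot\nabla s=0$ $\mu$-a.e. on $\{s=0\}$.

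Up to a null set, countably many such pieces cover the reduced boundary of $\{\chi_i=1\}$. Since $|\nabla_{t,x}\chi_i|\ll\mu$, property 3 follows. □

## 6 Upper level problem: The limit cost of control

**Definition 2.** *A partition of $\Omega$ into $N$ phases is regular if its interface $\Gamma$ is compact in $\Omega$ and the following holds. Near each point of $\Gamma$ it is smoothly diffeomorphic either to two half-spaces or to three sectors times $\mathbb R^{d-2}$, occupied by distinct phases. In the second case the three sheets meet at $120^\circ$.*

*A regular motion $\chi(t)$ is a family of regular partitions transported by the flow of some $B\in C_c^\infty([0,T]\times\Omega;\mathbb R^d)$.*

We write $\Gamma_{ij}(t)$ for the closed interface between phases $i$ and $j$, and $n_{ij}$ for its unit normal pointing into phase $i$. Let $V$ be the normal part of $B$ and $H$ the mean curvature vector. Put
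$$\mathcal A(\chi)=\sigma\int_0^T\!\!\int_{\Gamma(t)}|V-H|^2\,d\mathcal H^{d-1}dt .$$

Initial data are *well-prepared* if $y^0_\varepsilon\to\chi(0)$ in $L^1$ and $E_\varepsilon(y^0_\varepsilon)\to\sigma\mathcal H^{d-1}(\Gamma(0))$. An example is $y^0_{\varepsilon,i}=Q(s_i/\varepsilon)/\sum_jQ(s_j/\varepsilon)$, where $s_i$ is the signed distance to the interface of phase $i$.

We use a variant of the gradient flow calibrations of [10, 14]. For $|\nu|=1$ put
$$D_t=\partial_t+B\cdot\nabla,\qquad Z(\nu)=-DB^T\nu+(\nu\cdot DB\,\nu)\nu,\qquad\mathcal D=D_t+Z(\nu)\cdot\nabla_\nu .$$
The normals of a transported surface satisfy $D_tn=Z(n)$.

**Lemma 7.** *For a regular motion there are Lipschitz vector fields $\xi_1,\dots,\xi_N$ with compact support in $[0,T]\times\Omega$ such that $p_{ij}(t,x,\nu)=1-(\xi_i-\xi_j)\cdot\nu$, $i\ne j$, has the following properties.*

1. *$p_{ij}\ge0$, with equality exactly if $x\in\Gamma_{ij}(t)$ and $\nu=n_{ij}$. In particular $\xi_i-\xi_j=n_{ij}$ on $\Gamma_{ij}$.*
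2. *$\mathcal Dp_{ij}\le Cp_{ij}$.*
3. *At points of $\Gamma_{ij}$ off the junctions, a representative of $\operatorname{div}(\xi_i-\xi_j)$ is continuous, with value $-H\cdot n_{ij}$.*

*Proof.* These properties are preserved under gluing with a partition of unity transported by $B$. So we work in small transported neighbourhoods. Away from $\Gamma$ take $\xi_i=0$.

Near $\Gamma$, let $\vartheta_i$ be the squared distance to the interface of phase $i$ at time $0$, transported by $B$. Put $\xi_i=(1-\vartheta_i)F_i$ for the two or three phases present, and $\xi_i=0$ for the others. The $F_i$ will be smooth and will form a centred regular simplex with unit edges.

If $i$ or $j$ is absent, then $p_{ij}\ge1-1/\sqrt3$, and there is nothing to prove. Otherwise put $F=F_i-F_j$ and $\vartheta=\vartheta_i+\vartheta_j$. Then $\vartheta$ is comparable to $\operatorname{dist}^2(\cdot,\Gamma_{ij})$, and we may assume $\vartheta\le\frac14$. Since $F_i\cdot F=-F_j\cdot F=\frac12$,
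$$p_{ij}=\tfrac12|\nu-F|^2+(\vartheta_iF_i-\vartheta_jF_j)\cdot\nu\ge\tfrac14(|\nu-F|^2+\vartheta),$$
$$\mathcal Dp_{ij}=(\nu-F)\cdot(Z(\nu)-D_tF)+O(\vartheta).$$
Thus 1) and 2) hold provided that
$$F=n_{ij}\ \text{ on }\Gamma_{ij},\qquad|D_tF-Z(F)|\le C\operatorname{dist}(\cdot,\Gamma_{ij}).\tag{6.1}$$
Property 3) then follows from $|F|=1$ and $|\nabla\vartheta_i|\le C\sqrt{\vartheta_i}$.

Near a two-phase point, extend $n_{ij}$ to a smooth unit field $n$ and take $F_i=-F_j=n/2$.

Near a junction of the phases $i,j,l$, extend the normal $n_{ij}$ and the inner conormal of $\Gamma_{ij}$ to smooth orthonormal fields $n,b$. Take
$$F_i=\frac n2+\frac b{2\sqrt3},\qquad F_j=-\frac n2+\frac b{2\sqrt3},\qquad F_l=-\frac b{\sqrt3}.$$
By the angle condition, all three differences equal the corresponding normals on the junction. So (6.1) holds for all three pairs in any wedge about $\Gamma_{ij}$ in which the distances to the other two sheets are comparable to the distance to the junction.

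Glue the three wedges with a transported partition of unity which, in the chart at time $0$, depends only on the angle. The three constructions agree on the junction, so the result is Lipschitz. □

**Theorem 4.** *Let (H1) hold and let $\chi$ be a regular motion.*

1. *If $y_\varepsilon$ solves (ACVI) with bounded initial energies and $y_\varepsilon\to\chi$ in $L^1(\Omega_T)$, then $\liminf\varepsilon^{-1}\|u_\varepsilon\|^2\ge\mathcal A(\chi)$.*
2. *For any well-prepared initial data there are controls $u_\varepsilon$ such that $y_\varepsilon\to\chi$ in $C([0,T];L^2)$ and $\varepsilon^{-1}\|u_\varepsilon\|^2\to\mathcal A(\chi)$.*

*Proof.* 1) We may assume that the lower limit is finite. Apply Theorem 3 to a subsequence realizing it. Then $\mu_t\ge\sigma\mathcal H^{d-1}\llcorner\Gamma(t)$, and $v=V$ a.e. on $\Gamma$ by property 3.

By Menne's theorem [19], the mean curvature of an integral varifold with locally bounded first variation agrees with that of any $C^2$ hypersurface, almost everywhere on that hypersurface with respect to the weight. Hence $\mathcal A\ge\mathcal A(\chi)$.

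2) *1. Step: A feedback control.* Put $g_i=\operatorname{div}\xi_i$. We solve (ACVI) with
$$u=-\varepsilon(B\cdot\nabla)y-\Pi\big(g_ih'(y_i)\big)_{i\le N},\tag{6.2}$$
where $\Pi$ is the projection onto $\{\sum_iw_i=0\}$.

The solution map of (ACVI) is continuous and compact from $L^2(\Omega_T)$ to $L^2(0,T;H^1)$, by [9, Proposition 1] and the Aubin-Lions lemma. For (6.2) multiplied by any factor in $[0,1]$ we have
$$\frac d{dt}E_\varepsilon\le\varepsilon^{-1}\|u(t)\|^2\le CE_\varepsilon .$$
So Schaefer's fixed point theorem gives a solution $y=y_\varepsilon$, with energy and cost bounded uniformly in $\varepsilon$. By Lemma 1 we replace $\Pi$ by $\Pi_y$ in (6.2). Theorem 3 applies.

Let $K\subset\Omega$ be a compact neighbourhood of the interfaces and of the spatial supports of $B$ and the $\xi_i$. Where $k=2$, let $i<j$ be the phases present, and let $\nu$ be the direction of $\nabla y_i$. We use the sign $\simeq$ for equality up to errors tending to zero in $L^1((0,T)\times K)$. By (5.1), the set $\{k\ne2\}$ is negligible in this sense, and on $\{k=2\}$
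$$S_\varepsilon\simeq e_\varepsilon(I-\nu\otimes\nu),\qquad\nabla h(y_i)=-\nabla h(y_j)\simeq e_\varepsilon\nu,\qquad\varepsilon^{-1}|u|^2\simeq e_\varepsilon(B\cdot\nu+g_i-g_j)^2.\tag{6.3}$$

*2. Step: Relative energy.* Put
$$\mathcal E(t)=E_\varepsilon(y)-\sum_l\int\xi_l\cdot\nabla h(y_l),\qquad\mathcal P(t)=\int_{K\cap\{k=2\}}e_\varepsilon\,p_{ij}(t,x,\nu)\,dx\ge0 .$$
Then $\mathcal E(0)\to0$, since the data are well-prepared. By (6.3), $(\mathcal P-\mathcal E)^+\to0$ in $L^1(0,T)$.

The state equation reads $\varepsilon D_ty=-f_\varepsilon-\Pi_y(g_lh'(y_l))_l$. Use it together with (2.1) and the fact that $g_lB+DB\,\xi_l-\xi_l\operatorname{div}B-(B\cdot\nabla)\xi_l$ is divergence free. This gives
$$\mathcal E'+\varepsilon\int|D_ty|^2=\int S_\varepsilon:DB-\sum_l\int(D_t\xi_l+\xi_l\operatorname{div}B-DB\,\xi_l)\cdot\nabla h(y_l).$$
By (6.3) and Lemma 7.2, the integrand on the right is
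$$\simeq e_\varepsilon\big(\mathcal Dp_{ij}+(\operatorname{div}B-\nu\cdot DB\,\nu)p_{ij}\big)\le Ce_\varepsilon p_{ij}.$$
Gronwall's inequality, applied to $\int_0^t\mathcal P$, now yields
$$\int_0^T\mathcal P\to0,\qquad\limsup_{\varepsilon\to0}\sup_t\mathcal E\le0,\qquad\varepsilon\int_0^t\!\!\int|D_ty|^2\to0\ \text{ for }t<T.\tag{6.4}$$

*3. Step: Passing to the limit.* By (6.4), $D_th(y_l)\to0$ in $L^1((0,t)\times\Omega)$ for $t<T$. So the limit partition is transported by $B$ and equals $\chi$.

Next, $\sum_l\int\xi_l\cdot\nabla h(y_l)\to\sigma\mathcal H^{d-1}(\Gamma(t))$. With (6.4) and property 1 of Definition 1, this gives $\mu_t=\sigma\mathcal H^{d-1}\llcorner\Gamma(t)$.

Consider the image of $e_\varepsilon1_{K\cap\{k=2\}}\,dx\,dt$ under $(t,x)\mapsto(t,x,\nu,i,j)$. Any weak limit has marginal $\mu$ and is concentrated on $\{p_{ij}=0\}$. By Lemma 7, the bounded function $(B\cdot\nu+g_i-g_j)^2$ is continuous almost everywhere with respect to this limit, with value $|V-H|^2$. So (6.3) gives $\varepsilon^{-1}\|u_\varepsilon\|^2\to\mathcal A(\chi)$. The limits are unique, so the whole sequence converges. □

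The case of a stationary partition gives a multi-phase version of the modified De Giorgi conjecture of [21] for the present potential.

**Corollary 1.** *Let (H1) hold. At every regular partition, the $\Gamma$-limit in $L^1$ of $E_\varepsilon+\varepsilon^{-1}\|f_\varepsilon\|^2_{L^2}$ exists and equals $\sigma\int_\Gamma(1+|H|^2)\,d\mathcal H^{d-1}$.*

*Proof.* The lower bound follows from Theorem 2, the first inequality in (5.5), and [19].

For the upper bound take $B=0$ in the last proof. By (6.4), $\varepsilon^{-1}\|f_\varepsilon-u_\varepsilon\|^2\to0$ on $(0,T/2)\times\Omega$. So the mean of the functional over $(0,T/2)$ tends to the stated value. Choose times at which the functional does not exceed its mean. □

Finally we return to the problem of [9]. Define $J_0$ like $J_\varepsilon$, with $\chi$ in place of $y$ and $\mathcal A$ in place of $\varepsilon^{-1}\|u\|^2$.

**Corollary 2.** *Let (H1) hold, let $y_d$ and $y_T$ be fixed $L^2$ functions, and let $E_\varepsilon(y^0_\varepsilon)\le C$. Then optimal states subconverge to a controlled Brakke flow, and along this subsequence*
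$$J_0\le\liminf\min J_\varepsilon .$$
*If the data are well-prepared for a regular partition, then also $\limsup\min J_\varepsilon\le J_0(\chi)$ for every regular motion $\chi$ starting from it.*

*Proof.* Minimizers exist by [9, Theorem 2]. Comparison with $u=0$ bounds their cost, since $G$ is bounded. Apply Theorems 3 and 4. □

We do not prove that the two bounds in Corollary 2 always agree. This would require recovery sequences for general controlled Brakke flows, which may contain nucleations, topological changes and interfaces of higher multiplicity. Our results also do not describe the limit interfaces on $\partial\Omega$.

## References

[1] G. Alberti, S. Müller, A new approach to variational problems with multiple scales, Comm. Pure Appl. Math. 54 (2001), 761-825.

[2] W.K. Allard, On the first variation of a varifold, Ann. of Math. 95 (1972), 417-491.

[3] W.K. Allard, An integrality theorem and a regularity theorem for surfaces whose first variation with respect to a parametric elliptic integrand is controlled, Proc. Sympos. Pure Math. 44 (1986), 1-28.

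[4] A. Arroyo-Rabasa, G. De Philippis, J. Hirsch, F. Rindler, Dimensional estimates and rectifiability for measures satisfying linear PDE constraints, Geom. Funct. Anal. 29 (2019), 639-658.

[5] R. Ayoush, D. Stolyarov, M. Wojciechowski, Sobolev martingales, Rev. Mat. Iberoam. 37 (2021), 1225-1246.

[6] F. Bethuel, Asymptotics for two-dimensional vectorial Allen-Cahn systems, arXiv:2003.10189.

[7] X. Chen, C.M. Elliott, Asymptotics for a parabolic double obstacle problem, Proc. Roy. Soc. London Ser. A 444 (1994), 429-445.

[8] Z. Dai, H. Fu, H. Wang, W. Wang, Asymptotics for two-dimensional parabolic vectorial Allen-Cahn systems, arXiv:2609.27596.

[9] M.H. Farshbaf-Shaker, A relaxation approach to vector-valued Allen-Cahn MPEC problems, Universität Regensburg, Preprint Nr. 27/2011.

[10] J. Fischer, S. Hensel, T. Laux, T.M. Simon, The local structure of the energy landscape in multiphase mean curvature flow: weak-strong uniqueness and stability of evolutions, arXiv:2003.05478.

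[11] J. Fischer, A. Marveggio, Quantitative convergence of the vectorial Allen-Cahn equation towards multiphase mean curvature flow, arXiv:2203.17143.

[12] M. Freguglia, M. Inversi, Diffuse approximation of the Willmore energy via the Allen-Cahn first variation, arXiv:2612.31321.

[13] H. Garcke, B. Nestler, B. Stoth, On anisotropic order parameter models for multi-phase systems and their sharp interface limits, Physica D 115 (1998), 87-108.

[14] S. Hensel, T. Laux, Weak-strong uniqueness for the mean curvature flow of double bubbles, Interfaces Free Bound. 25 (2023), 37-107.

[15] T. Ilmanen, Convergence of the Allen-Cahn equation to Brakke's motion by mean curvature, J. Differential Geom. 38 (1993), 417-461.

[16] R.V. Kohn, F. Otto, M.G. Reznikoff, E. Vanden-Eijnden, Action minimization and sharp-interface limits for the stochastic Allen-Cahn equation, Comm. Pure Appl. Math. 60 (2007), 393-438.

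[17] T. Laux, T.M. Simon, Convergence of the Allen-Cahn equation to multiphase mean curvature flow, Comm. Pure Appl. Math. 71 (2018), 1597-1647.

[18] T. Laux, K. Takasao, Convergence of a vector-valued Allen-Cahn system to Brakke's multiphase mean curvature flow, arXiv:2608.26842.

[19] U. Menne, Second order rectifiability of integral varifolds of locally bounded first variation, J. Geom. Anal. 23 (2013), 709-763.

[20] L. Mugnai, M. Röger, The Allen-Cahn action functional in higher dimensions, Interfaces Free Bound. 10 (2008), 45-78.

[21] M. Röger, R. Schätzle, On a modified conjecture of De Giorgi, Math. Z. 254 (2006), 675-714.

[22] O. Savin, Regularity of flat level sets in phase transitions, Ann. of Math. 169 (2009), 41-78.

[23] P. Steinke, Convergence of Allen-Cahn equations to De Giorgi's multiphase mean curvature flow, arXiv:2301.12237.

[24] D. Stolyarov, Hardy-Littlewood-Sobolev inequality for $p=1$, Sb. Math. 213 (2022), 844-889.

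[25] S. Stuvard, Y. Tonegawa, On the existence of canonical multi-phase Brakke flows, Adv. Calc. Var. 17 (2024), 33-78.
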